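# Calibrating Risk to Sensitivity: The Worst-Case Price of Stochastic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic privacy promises each user that her record will be read with probability at most $r$. We ask how small $r$ can be when the records already read determine whom to read next, and the promise must hold on every database. Consider $[0,1]$-valued statistics that one record can change by at most $\Delta$, and that can be estimated to constant accuracy from $q$ records read in $d$ rounds, with $q\ge 450d$. We prove that the optimal risk, in the worst case over such statistics, is $\Theta(\min\{1,q\Delta\}^{1/d})$, with absolute constants. A simple black-box procedure attains this bound. The lower bound holds for all mechanisms, whatever their number of rounds or running time. The same construction gives a differentially private algorithm that reads $O(\log^2 n)$ of $n$ records, and whose best stochastically private imitation is asymptotically the trivial one: run it with probability $r$ and otherwise guess. Finally, we exhibit a statistic that needs constant risk under step-by-step risk accounting, although risk $O(\sqrt{(\log n)/n})$ suffices without it.

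## 1 Introduction

An online service can protect its users by limiting what it publishes or by limiting what it collects. For publication there is a general tool. Any statistic of sensitivity $\Delta$ can be released with $\varepsilon$-differential privacy by adding noise of scale $\Delta/\varepsilon$ (Dwork et al. 2006). For collection, Singla, Horvitz, Kamar, and White (2014) proposed *stochastic privacy*, which caps the probability that any given user's data is accessed. Their premise is that a tiny risk, spread over a large population, can still give a provider what it needs.

Their theorems concern the selection of users, from known metadata, for a submodular objective. Their system design goes further, since an exploratory sample guides the later selection. Such adaptivity is common: an analysis may follow referrals or links found in the records it has read. It also endangers the guarantee, because many records may lead to the same person.

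A mechanism with risk $r$ reads at most $rn$ of the $n$ records on average. Moreover, changing one record moves its output distribution by at most $r$ in total variation, since two runs with the same coins agree unless that record is read. Small risk thus forces few accesses and low sensitivity. We study the converse: *if a statistic has low sensitivity and can be estimated from few records, how small can the risk be made?*

Earlier work answers this in limited settings. Katz and Trevisan (2000) smooth a local decoder by giving default answers to its most probable queries. Their argument yields risk $O(q\Delta)$ when $d=1$, but for $d>1$ the probable queries depend on unread data. Fischer, Lachish, and Vasudev (2015) and Dall'Agnol, Gur, and Lachish (2021) replace robust $q$-query algorithms by independent sampling, the latter at rate $n^{-1/O(q^2\log^2 q)}$ over a fixed alphabet. Goldberg, Gur, and Saraogi (2026) continue this line for adaptive relaxed decoders. These works need only a one-sided form of robustness, so our results do not subsume them. However, their exponents depend on the number of queries, and limits on independent sampling do not constrain adaptive mechanisms.

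Access probabilities have also been studied on average over a random input (Benjamini, Schramm, and Wilson 2005) and when the designer chooses the memory layout (Aspnes, Eisenstat, and Yin 2010). Bun et al. (2020) study how data-dependent sampling affects differential privacy. We know of no earlier tight bound for adaptive access with a guarantee on every database.

The contributions are as follows:

- The worst-case risk $\Theta(\min\{1,q\Delta\}^{1/d})$ for estimation to constant accuracy, for all $d\ge1$ and $q\ge450d$.
- A black-box procedure, RESTART, that attains it.
- A depth threshold. When $q\Delta\le n^{-\Omega(1)}$, analyses with $o(\log n)$ rounds admit vanishing risk, while $\Theta(\log n)$ rounds can force constant risk.
- Separations of stochastic privacy from differential privacy, and from the step-by-step accounting of Singla et al.

## 2 Model Overview

### 2.1 Users and Mechanisms

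A database $x\in\Sigma^n$ holds one record per user, from a finite set $\Sigma$. A *mechanism* is a randomized algorithm that reads records adaptively, halts with probability one, and returns an output. It is *$r$-private* if, for every database and every user, it reads that user with probability at most $r$. The probability is over the mechanism's coins.

### 2.2 Risk Accounting

Singla et al. enforce the guarantee by tracking the risk each user has incurred in each sampling phase. We extend their rule to any number of phases. At step $t$, a *ledger mechanism* chooses a distribution over sets of unread users, based on its history. It then draws a set and reads it. Let $p_{t,u}$ be the probability, under the chosen distribution, that the set contains $u$. The mechanism has *budget* $r$ if, on every run and for every $u$,
$$1-\prod_t(1-p_{t,u})\le r .$$
For $r<1$, the process $\mathbf 1[u\text{ unread}]/\prod_t(1-p_{t,u})$ is a martingale with mean one, bounded by $1/(1-r)$. Hence such a mechanism is $r$-private.

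### 2.3 The Optimization Problem

A statistic $g:\Sigma^n\to[0,1]$ has *sensitivity* at most $\Delta$ if changing one record changes $g$ by at most $\Delta$. A *$(q,d)$-analysis* is a randomized algorithm that requests at most $q$ records in $d$ rounds. Each round may depend on earlier answers, and no privacy is required. It is a *$(q,d)$-estimator* for $g$ if, on every $x$, its output is within $1/10$ of $g(x)$ with probability at least $9/10$.

A mechanism is *accurate* for $g$ if, on every $x$, its output is within $1/5$ of $g(x)$ with probability at least $4/5$. Let $\operatorname{risk}(g)$ be the infimum of all $r$ for which an accurate $r$-private mechanism exists. Our goal is to determine
$$R(q,\Delta,d)=\sup \operatorname{risk}(g),$$
where the supremum ranges over all $n$, all $\Sigma$, and all $g$ of sensitivity at most $\Delta$ that have a $(q,d)$-estimator.

## 3 Adaptive Sampling with Stochastic Privacy

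### 3.1 Baseline Procedures

DIRECT runs the analysis unchanged, and may read some user with certainty. ALLORNOTHING runs it with probability $r$ and otherwise reads nothing. Table 1 compares these with our procedure.

| Procedure | Risk | Effect on the analysis |
|---|---|---|
| DIRECT | up to $1$ | none |
| ALLORNOTHING | $r$ | no answer with probability $1-r$ |
| RESTART | $r$ | at most $qr^{-d}$ records replaced, in expectation |

*Table 1: Procedures for running a $(q,d)$-analysis.*

### 3.2 Offering Each User Once: RESTART

RESTART grants each round of requests with probability $r$. After a refusal, it permanently replaces the refused records by a default value and starts the analysis again. Default answers come from Katz and Trevisan (2000). Making queries unpredictable through spare attempts is similar in spirit to testing with online erasures (Kalemaj, Raskhodnikova, and Varma 2023).

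**Procedure 1: RESTART**

*Input:* a $(q,d)$-analysis $A$, a risk $r\in(0,1]$, and any default record $x^*\in\Sigma$. Each user is *fresh*, *read*, or *blank*, and all begin fresh.

1. Start an attempt of $A$ with new random coins.
2. For $\ell=1,\dots,d$:
   - Let $Q$ be the set of fresh users that $A$ requests in round $\ell$.
   - Toss a coin with heads probability $r$, even if $Q$ is empty.
   - On tails, mark the users in $Q$ blank and return to step 1.
   - On heads, read and store their records. Answer $A$ with the stored record of each read user, and with $x^*$ for each blank user.
3. Return the output of $A$.

## 4 Performance Analysis

All proofs appear in the appendices.

### 4.1 General Case

**Theorem 1.** *Let $d\ge1$, $q\ge450d$, $0<\Delta\le1$, and $\kappa=\min\{1,q\Delta\}$. Then*
$$\frac15\Big(\frac{\kappa}{4\cdot10^5}\Big)^{1/d}\le R(q,\Delta,d)\le(25\kappa)^{1/d}.$$
*The upper bound holds for every $q\ge 1$ and is achieved by a ledger mechanism.*

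The upper bound follows from a guarantee for arbitrary analyses. Write $x^H$ for the database $x$ with the records of the users in $H$ replaced by $x^*$.

**Theorem 2.** *RESTART is a ledger mechanism with budget $r$. On every $x$, its output is that of $A$ run on $x^H$, with coins independent of the final set $H$ of blank users. Here $|H|\le q\nu$, where the number $\nu$ of abandoned attempts satisfies $\Pr[\nu\ge j]=(1-r^d)^j$ for integers $j\ge 0$.*

*If $T$ adaptively chosen $(q,d)$-analyses are run in turn, keeping the users' states, then the total budget is still $r$ and $\mathbb E|H|\le Tqr^{-d}$.*

### 4.2 A Hard Statistic

The construction uses standard ingredients: pointer chains with back references (as in Ambainis et al. 2016), additive secret sharing, and low-degree polynomials.

Fix integers $d\ge1$ and $1\le J\le m/3$, and a real $0<\gamma\le1/20$. Put
$$\theta=\Big(\frac{\gamma J}{m\ln(1/\gamma)}\Big)^{1/d}<1,\qquad \beta=\frac{\gamma^2\theta}{2},\qquad D=\Big\lceil\frac{16}{\beta^2}\ln\frac{md}{\beta}\Big\rceil .$$
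Let $C=[m]\times\{2,\dots,d\}$, $M=|C|$, and $N=MD$. The users are $m$ *roots* and a disjoint set $V=\mathbb Z_N$. Identify the roots with distinct elements of a finite field $\mathbb F$, where $|\mathbb F|\ge\max\{m,20\}$.

A record consists of a *tag* in $C$, *shares* $s_2,\dots,s_d\in\mathbb Z_N$, and a *payload* $y\in\mathbb F$. Tags of roots are ignored. When $d=1$ there are only roots and payloads.

The *walk* of root $w$ is
$$u_1=w,\qquad u_\ell=\sum_{j<\ell}s_\ell(u_j)\in V\quad(2\le\ell\le d).$$
Its value is $z_w=\sum_{j\le d} y(u_j)$ if each $u_\ell$ with $\ell\ge2$ has tag $(w,\ell)$. Otherwise $z_w=\bot$. For a set $S$ of $3J$ roots, let
$$\phi(S)=\max\Big\{0,\;1-\frac1J\min_{\deg f<J}\big|\{w\in S:z_w\ne f(w)\}\big|\Big\},$$
where $f$ ranges over polynomials over $\mathbb F$. The *chain statistic* is $g(x)=\mathbb E_S\,\phi(S)$, with $S$ uniform.

We define two random databases. Choose tags $\tau:V\to C$ uniformly, subject to each tag occurring exactly $D$ times, and give all roots a fixed tag. For each $c\in C$, independently choose $p_c$ uniformly from $\tau^{-1}(c)$. Set $p_{w,1}=w$. Choose the shares uniformly subject to
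$$\sum_{j<\ell}s_\ell(p_{w,j})=p_{w,\ell}\qquad\text{for all }(w,\ell)\in C. \tag{1}$$
In $X_0$, the payloads are independent and uniform. In $X_1$, they are uniform subject to $z_w=f(w)$ for all roots $w$, where $f$ is a uniformly random polynomial of degree less than $J$.

**Lemma 1.** *The chain statistic has sensitivity at most $6/m$ and a $(450Jd,d)$-estimator. Moreover, $g(X_1)=1$ and $\mathbb E\,g(X_0)\le1/|\mathbb F|$.*

### 4.3 Performance Bounds

**Theorem 3.** *For every $r$-private mechanism, the total variation distance between its outputs on $X_0$ and on $X_1$ is at most*
$$(1+4\gamma)\frac r\theta+3\gamma .$$

The proof redirects a random set of pointers to one victim, with a density that grows by a factor $1/\theta$ per level. Until the mechanism meets a second redirected pointer, it can hardly tell the first from an ordinary one. Progress along the chains can therefore be charged to the victim's risk.

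**Corollary 1.**

*(a) Fix $a>0$. If a statistic on $n$ users has sensitivity at most $\Delta$ and a $(q,d)$-estimator, with $q\Delta\le n^{-a}$ and $d=o(\log n)$, then its risk is $o(1)$.*

*(b) For infinitely many $n$, some statistic of sensitivity $O(\log^2 n/n)$ has an estimator with $q,d=O(\log n)$ and has risk at least $1/10$. With one-bit records, the same holds with sensitivity $\operatorname{polylog}(n)/n$, $q=O(\log^3n)$, and risk at least $1/40$.*

*(c) For infinitely many $n$, there is an $\varepsilon$-differentially private algorithm with one output bit and $\varepsilon=\operatorname{polylog}(n)/n$ that reads $O(\log^2n)$ records of $O(\log^3n)$ bits each, and has the following property. Any $r$-private mechanism whose output is within total variation distance $\alpha$ of it on every database has $r\ge1-2\alpha-o(1)$.*

Part (c) is asymptotically exact. ALLORNOTHING, returning a fair coin when it reads nothing, achieves $r=1-2\alpha$.

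### 4.4 The Cost of Risk Accounting

By Theorem 1, ledger mechanisms are optimal in the worst case up to a constant factor. For a particular statistic they can be far from optimal.

**Theorem 4.** *For all sufficiently large $n$ and all $1\le d\le n^{1/4}$, there is a statistic $g'$ on $n$ users with $O(\log n)$-bit records such that $\operatorname{risk}(g')=O(\sqrt{d/n})$, while every accurate ledger mechanism has budget $\Omega(n^{-2/d})$. The implied constants are absolute.*

At $d=\lceil\ln n\rceil$, the gap is between $O(\sqrt{(\log n)/n})$ and a constant. This is why Theorem 3 cannot be proved by simply assuming that the mechanism keeps a ledger.

## 5 Discussion

Sensitivity and data usage determine the worst-case risk only together with the depth of the analysis. Exploration followed by selection already costs a square root, and logarithmic depth can remove the benefit of a large population.

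These results are worst-case in two senses. The hard statistic is constructed for the purpose, and the proof uses the privacy promise on adversarial databases. Theorem 4 shows that particular statistics can be much cheaper. We have not characterized the risk of each individual statistic. Natural network parameters, such as the size of a maximum matching, are good next cases. The exact tradeoff for one-bit records also remains open.

## Appendix A: Proof of Theorem 2

A user belongs to $Q$ at most once, because she is no longer fresh afterwards. At that step she is read with conditional probability $r$. So the budget is $r$.

Draw in advance, independently for each attempt, the coins of $A$ and the $d$ tosses. The successful attempt is the first whose tosses are all heads, which gives the law of $\nu$. Each abandoned attempt blanks at most $q$ users.

The blank set does not change during the successful attempt, so all of its answers come from $x^H$. The set $H$ and the index of that attempt depend only on $x$, the tosses, and the coins of earlier attempts. Hence the coins of the successful attempt are independent of $H$ and have their original law.

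For $T$ analyses, apply this argument to each one conditionally on the past. Each adds at most $q\,\mathbb E\nu\le qr^{-d}$ blank users in expectation, and each user still belongs to $Q$ at most once. ∎

## Appendix B: Proof of Lemma 1

We use Hoeffding's (1963) inequality here and below. The mean of $k$ draws from a population in $[0,1]$, with or without replacement, differs from the population mean by more than $a$ with probability at most $2e^{-2ka^2}$.

*Sensitivity.* Let $x$ and $x'$ differ only at user $u$, and suppose $z_w(x)\ne z_w(x')$. Both walks must visit $u$, and at least one has a value other than $\bot$. So either $u=w$, or $u\in V$ and its tag in $x$ or $x'$ names $w$. At most two values $z_w$ therefore change. Each root lies in $S$ with probability $3J/m$ and affects $\phi(S)$ by at most $1/J$. The sensitivity is at most $6/m$.

*Estimation.* Average $\phi(S)$ over 150 independent sets $S$, following all walks in parallel. This takes $d$ rounds and at most $450Jd$ requests. The error exceeds $1/10$ with probability at most $2e^{-3}<1/10$.

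*Values.* By construction $g(X_1)=1$. In $X_0$ the values $z_w$ are independent and uniform. For $\phi(S)>0$, some $2J+1$ of the values on $S$ must lie on a polynomial of degree less than $J$. This has probability at most $8^J|\mathbb F|^{-(J+1)}\le1/|\mathbb F|$. ∎

## Appendix C: Proof of Theorem 3

Call the chain of $w$ *complete* once $p_{w,1},\dots,p_{w,d}$ have all been read. Let $W$ be the event that more than $J$ chains become complete.

Any $J$ values of $f$ are independent and uniform. So, given the tags and shares, a transcript with at most $J$ complete chains is equally likely under $X_0$ and $X_1$. The total variation distance is therefore at most $\Pr_{X_0}[W]$.

If $d=1$, Markov's inequality gives $\Pr[W]\le rm/J\le r/\theta$. Assume from now on that $d\ge2$. We reduce to two games (Lemma 2), control the tags seen (Lemma 3), and charge progress to the victim (Lemma 4).

### C.1 Trap Databases and Two Games

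A *link* is a pair $(w,\ell)$ with $w\in[m]$ and $2\le\ell\le d+1$. Links in $C$ are *inner*, and the others are *final*. For an inner link $c=(w,\ell)$, write $c^+=(w,\ell+1)$. Put
$$\mu=\min\{1,\ln(1/\gamma)/J\},\qquad \mu_{(w,\ell)}=\mu\,\theta^{d+1-\ell}.$$
Then
$$\mu_{c^+}=\mu_c/\theta,\qquad(1-\mu)^J\le\gamma,\qquad\mu\theta^dm\le\gamma. \tag{2}$$

Independently of $\tau$ and $p$, *mark* each link $c$ independently with probability $\mu_c$, and choose an independent uniform *victim* $v\in V$.

The *trap database* is drawn like $X_0$, with one change. If a chain has a marked inner link, we replace the right side of (1) by $v$ for its lowest marked link, and drop the equations for its higher links. Privacy holds on each fixed database, so
$$\Pr_{\rm trap}[v\text{ is read}]\le r. \tag{3}$$

In the *honest game*, a player reads users one at a time and learns their tags. The link $(w,2)$ is *exposed* as soon as $w$ is read. The link $c^+$ is exposed as soon as $c$ is exposed and $p_c$ has been read. Exposing an inner link $c$ announces $p_c$. Each read and each exposure counts as one step, and a *history* is a sequence of steps with their outcomes. A chain is complete exactly when its final link is exposed.

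The *trap game* is the same, except that exposing a marked inner link $c$ announces $v$, and $c^+$ is then never exposed. The player never sees the marks.

**Lemma 2.** *For every mechanism there is one randomized player whose reads are distributed as the mechanism's reads on $X_0$ in the honest game, and as its reads on the trap database in the trap game. This holds conditionally on $\tau$, $p$, the marks, and $v$.*

*Proof.* Distinct imposed equations involve disjoint sets of shares. Within one equation, any proper subset of the shares is independent and uniform. In either game, an inner link is exposed exactly when its equation is imposed and the last user holding one of its shares is read.

The player can thus invent each record when it is read. The tag comes from the game. The payload and shares are uniform, except for a share that completes the equation of a link just exposed. That share is solved from the announced address and the earlier shares, whose holders are known from earlier announcements. This rule is the same in both games. ∎

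Until the last step of the proof, fix the player's coins, so that the player is deterministic.

### C.2 Balanced Histories

Let $P(h)$ be the probability that the honest game begins with history $h$. We consider only histories with $P(h)>0$.

A user in $V$ is *known* in $h$ if she has been read or announced. In either case $h$ determines her tag. Let $k(h)$ be the number of known users, $b_c(h)$ the number of them with tag $c$, and $t(h)$ the number of users in $V$ that have been read. Then $k\le t+M$. If $e$ inner links are exposed in $h$, then
$$P(h)=D^{-e}\Pr[\tau\text{ agrees with the tags of the known users}]. \tag{4}$$
Call $h$ *balanced* if $|b_c/D-k/N|\le\beta$ for all $c\in C$. Note that $M/N=1/D\le\beta/2$.

**Lemma 3.** *With probability at least $1-\gamma$, every prefix of the honest history is balanced.*

*Proof.* Generate $\tau$ and $p$ by dealing the $N$ cards $(c,i)$, with $c\in C$ and $i\in[D]$, uniformly to $V$. The holder of $(c,i)$ has tag $c$, and $p_c$ is the holder of $(c,1)$.

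Deal lazily from a shuffled deck. When a user without a card is read, give her the top remaining card. When $c$ is exposed and $(c,1)$ is still in the deck, remove it and give it to a uniform user without a card. This produces the correct law, and the users with cards are the known users.

At any time, the dealt cards are the top $j$ cards of the original deck, for some $j$, together with at most one further card for each tag. If $B_c(j)$ counts the cards of tag $c$ among the top $j$, then
$$|b_c/D-k/N|\le|B_c(j)/D-j/N|+1/D.$$
The positions of the cards of tag $c$ are $D$ draws without replacement from $[N]$. By Hoeffding's inequality with $a=\beta/2$ and a union bound over $c$ and $j$, the failure probability is at most
$$2MNe^{-D\beta^2/2}\le2M^2D\Big(\frac{\beta}{md}\Big)^8\le34\Big(\frac{\beta}{md}\Big)^5\le\gamma .$$
Here we used $D\le17md/\beta^3$. ∎

### C.3 Charging Progress to the Victim

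The marks have no effect on the honest game. Let $E$ be the event that this game exposes a marked link, and let $Y$ be the number of roots it reads.

**Lemma 4.** *For every deterministic player,*
$$\Pr[E]\le\mu\theta^{d-1}\,\mathbb EY+\frac{1+3\gamma}{\theta}\Pr_{\rm trap}[v\text{ is read}]+2\gamma .$$

*Proof.* Call $h$ *live* if it and all its prefixes are balanced and have $k<(1-\gamma)N$. Let $\pi(h)$ be the product of $1-\mu_c$ over the links exposed in $h$.

Let $\mathcal E_c$ be the set of live histories whose next step exposes $c$. Let $\mathcal G$ be the set of histories with $k\ge(1-\gamma)N$ whose proper prefixes are all live. Define
$$A_c=\mu_c\sum_{h\in\mathcal E_c}P(h)\pi(h),\qquad Z=\sum_{h\in\mathcal G}P(h)\pi(h).$$
Thus $A_c$ is the probability that $c$ is the first marked link exposed and that the preceding history is live. In particular, $\sum_cA_c\le1$.

If $E$ occurs in any other way, then before the first marked exposure the history either became unbalanced or entered $\mathcal G$. By Lemma 3,
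$$\Pr[E]\le\sum_{w}A_{(w,2)}+\sum_{c\in C}A_{c^+}+Z+\gamma. \tag{5}$$
The first sum is at most $\mu\theta^{d-1}\mathbb EY$.

Fix $c\in C$. A history in $\mathcal E_{c^+}$ ends in one of two ways. Either its last step exposes $c$ and $p_c$ was read earlier, or its last step reads $p_c$ and $c$ was exposed earlier. Split $A_{c^+}=A'_c+A''_c$ accordingly.

**Case 1: the target was read earlier.** Given $h\in\mathcal E_c$, the user $p_c$ is uniform among those with tag $c$. The known users with this tag are exactly the read ones. So $p_c$ has been read with probability
$$b_c/D\le k/N+\beta\le t/N+2\beta .$$

Let $L'_c$ be the following event in the trap game: the history begins with some $h\in\mathcal E_c$, no link exposed in $h$ is marked, $c$ is marked, and $v$ is read in $h$. The two games agree until a marked link is exposed, and $v$ is independent of the honest game. Hence
$$\Pr[L'_c]=\mu_c\sum_{h\in\mathcal E_c}P(h)\pi(h)\,\frac{t(h)}N .$$
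Extending a history cannot increase $\pi$, so (2) gives
$$A'_c\le\theta^{-1}\big(\Pr[L'_c]+2\beta A_c\big). \tag{6}$$

**Case 2: the pointer is followed.** Let $\mathcal F_c$ be the set of live histories in which $c$ is exposed and whose next step reads its announced address $u$. Then
$$A''_c\le\mu_{c^+}\sum_{h\in\mathcal F_c}P(h)\pi(h).$$

Let $L''_c$ be the event that the trap history begins with some $h\in\mathcal F_c$, and that $c$ is the only marked link exposed in $h$. On this event $v=u$, and the next step reads $v$.

Fix $h\in\mathcal F_c$ and condition on this pattern of marks, which has probability at least $\mu_c\pi(h)$. The trap history then begins with $h$ with probability
$$\widetilde P(h)=\frac1N\,D^{-(e-1)}\Pr[\tau\text{ agrees with the tags of the known users other than }u].$$
Given those other tags, $\tau(u)=c$ with probability $(D-b_c+1)/(N-k+1)$. By (4) and liveness,
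$$\frac{P(h)}{\widetilde P(h)}=\frac ND\cdot\frac{D-b_c+1}{N-k+1}\le\frac{1-k/N+2\beta}{1-k/N}\le1+\frac{2\beta}\gamma\le1+\gamma .$$
No member of $\mathcal F_c$ is a prefix of another, so summing over $h$ gives
$$A''_c\le\theta^{-1}(1+\gamma)\Pr[L''_c]. \tag{7}$$

**Case 3: almost everyone is read.** Let $L$ be the event that the trap history begins with some $h\in\mathcal G$, no link exposed in $h$ is marked, and $v$ is read in $h$. On $\mathcal G$ we have $t/N\ge1-\gamma-1/D\ge1-2\gamma$. As in Case 1, $\Pr[L]\ge(1-2\gamma)Z$. Hence
$$Z\le(1+3\gamma)\Pr[L]. \tag{8}$$

**Summing the cases.** All the events $L'_c$, $L''_c$ and $L$ are pairwise disjoint:

- On $L'_c$ and $L''_c$, the first marked link exposed is $c$, and the preceding history is live.
- The victim is read before that exposure on $L'_c$, and after it on $L''_c$.
- On $L$, the history stops being live before any marked link is exposed.

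Each of these events implies that $v$ is read. Substituting (6)–(8) into (5), and using $\theta\le1$ and $2\beta/\theta=\gamma^2\le\gamma$, proves the lemma. ∎

**Completing the proof of Theorem 3.** Average Lemma 4 over the player's coins. Privacy gives $\mathbb EY\le rm$. By Lemma 2, (2) and (3),
$$\Pr[E]\le(1+4\gamma)\,r/\theta+2\gamma .$$
On $W$, more than $J$ final links are exposed. The marks are independent of the honest game, so all these links are unmarked with probability at most $(1-\mu)^J\le\gamma$. Thus $\Pr[W]\le\Pr[E]+\gamma$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Upper bound.* If $25q\Delta\ge1$, read every record. Otherwise apply RESTART to the estimator with $r=(25q\Delta)^{1/d}$. Since $|g(x^H)-g(x)|\le q\Delta\nu$,
$$\Pr\big[|g(x^H)-g(x)|>1/10\big]\le\exp\Big(-\frac{r^d}{10q\Delta}\Big)=e^{-2.5}<1/10 .$$
Given $H$, the output is within $1/10$ of $g(x^H)$ with probability at least $9/10$. So the mechanism is accurate.

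*Lower bound.* Take the chain statistic with $\gamma=1/20$. By Lemma 1 and Markov's inequality, $g(X_0)>1/2$ with probability at most $1/10$. An accurate mechanism therefore outputs more than $3/4$ with probability at least $0.8$ on $X_1$, and at most $0.3$ on $X_0$. Theorem 3 gives $0.5\le1.2\,r/\theta+0.15$, so
$$\operatorname{risk}(g)\ge0.29\,\theta\ge0.29\Big(\frac J{60m}\Big)^{1/d}. \tag{9}$$
Choose $m=\lceil6/\Delta\rceil$ and $J=\min\{\lfloor q/(450d)\rfloor,\lfloor m/3\rfloor\}$. By Lemma 1, $g$ has the required sensitivity and estimator. Since $6\le m\le7/\Delta$, we have $J/m\ge\kappa/(6300d)$. The bound follows from (9) and $d^{1/d}<1.45$. ∎

**Proof of Corollary 1.** Part (a) follows from the upper bound in Theorem 1.

(b) Take $J=1$, $\gamma=1/20$, $d=\lceil\ln m\rceil$, and $|\mathbb F|\le2m$. Then $D=O(\log m)$ and $n=O(m\log^2m)$. The right side of (9) tends to $0.29/e>1/10$.

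For one-bit records, encode each record by $b=O(\log^2n)$ bits, and decode unused strings arbitrarily. Take a binary $b\times6b$ matrix $G$ in which every nonzero combination of rows has weight greater than $3b/2$. A random matrix fails with probability at most $2^{b}\,2^{-6b(1-H_2(1/4))}<1$, where $H_2$ is binary entropy. Replace each user by $6b$ one-bit users, whose vector $\xi$ represents the record $G\xi$. This does not increase the sensitivity or the number of rounds, and it multiplies $q$ by $6b$.

Given an $r$-private mechanism for the new statistic, simulate it on uniformly random preimages of the original records. Any $\lfloor3b/2\rfloor$ bits of such a preimage are independent and uniform. So an original record is needed only when more than $3b/2$ of its bits are requested. By Markov's inequality this has probability at most $4r$. Accuracy therefore requires $r\ge1/40$.

(c) Take $J=1$, $\gamma=1/\ln m$, $d=\lceil\ln^2m\rceil$, and $|\mathbb F|\le2m$. Then $\theta\to1$ and $n=m\operatorname{polylog}(m)$. The algorithm draws $S$, reads at most $3d$ records, and outputs 1 with probability $\gamma+(1-2\gamma)\phi(S)$.

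Each output has probability at least $\gamma$, and one record changes that probability by at most $6/m$. Output probabilities on neighboring databases are thus within a factor $e^\varepsilon$, where $\varepsilon=6/(\gamma m)$. By Lemma 1, the algorithm's outputs on $X_0$ and $X_1$ are at distance $1-o(1)$. Those of an imitating mechanism are then at distance at least $1-2\alpha-o(1)$, and Theorem 3 bounds this distance by $r+o(1)$. ∎

## Appendix E: Proof of Theorem 4

**The statistic.** Designate $m=\lfloor n/(100d)\rfloor$ users as roots. A record names a successor and a predecessor and holds one bit.

The walk of a root accepts that root and then follows successors for $d-1$ steps. At each step it fails if the next user is a root. Otherwise it reads that user, accepts her if she names the previous user as her predecessor, and fails if she does not. Let $g'$ be the fraction of roots whose walks accept $d$ users with an odd sum of bits.

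On any database, each user is accepted by at most one walk. Indeed, the root of that walk is the first root reached from her by following predecessors.

**A mechanism with small risk.** Read each user independently with probability $\rho=m^{-1/2}$. Call a user a *hub* if at least two sampled users name her as their successor. Then follow the walks of 150 independent uniform roots, letting a walk fail before it reads a non-root hub. Output the fraction that succeed with odd sum.

The expected number of hubs is at most $\rho n/2$, and each spoils at most one successful walk. For large $n$, there are more than $m/10$ hubs with probability at most $5\rho n/m\le1/10$. With Hoeffding's inequality, this gives accuracy.

A root is read with probability at most $\rho+150/m$. Suppose a non-root is named as successor by $k$ users. Then at most $k$ walks can request her. If $B$ is binomial with parameters $k$ and $\rho$, she is not a hub with probability
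$$\Pr[B\le1]\le2\,\mathbb E\frac1{B+1}\le\frac2{(k+1)\rho}.$$
Her risk is therefore at most $\rho+300/(\rho m)=O(\sqrt{d/n})$.

**The lower bound for ledgers.** Let the successors form a uniformly random permutation $\sigma$, with predecessors $\sigma^{-1}$ and independent uniform bits.

**Lemma 5.** *Suppose a ledger mechanism has budget $r>0$ with $\lambda:=(6500r)^{-1/2}\ge80n^{1/d}$. Then it reads $d$ distinct consecutive users of $\sigma$ with probability at most $1/10$.*

*Proof.* We reveal arcs of $\sigma$ gradually, always including both arcs at each read user. The revealed arcs form disjoint cycles and paths, where a single user counts as a path. Conditionally, the remaining arcs form a uniform bijection from the last users of the paths to their first users.

For a user $u$ who has not been drawn, put $a_u=2r-\sum_tp_{t,u}$, summing over the steps so far. This is nonnegative because $\sum_tp_{t,u}\le-\ln(1-r)\le2r$. Once $u$ is drawn, put $a_u=1$.

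Let $\Lambda=1/(4r)=1625\lambda^2$. A cycle with $s$ arcs has weight $\lambda^s$. A path with $s$ arcs and ends $u,u'$, possibly equal, has weight
$$\lambda^s\big(1+\Lambda(a_u+a_{u'})\big).$$
Let $\Phi$ be the total weight, which starts at $2n$. We show that $\Phi$ is a supermartingale until it first exceeds $20n$.

*Drawing a set.* If $u$ is drawn with probability $p$, the new value of $a_u$ has mean $p+(1-p)(a_u-p)\le a_u$. The weights are affine in these values, so correlations within the drawn set do not matter.

*Revealing arcs.* While some path $F$ has a drawn end, reveal the arc leaving it and the arc entering it. If $F$ has $s$ arcs, its weight is at least $\lambda^s\Lambda$.

Since $\lambda^j\ge\lambda j$, at most $\Phi/\lambda\le n/4$ arcs have been revealed. The number $k$ of paths therefore satisfies $k-1\ge n/2$. Either $F$ closes on itself, or it attaches to an ordered pair $(F',F'')$ of other paths, possibly equal. Each pair has probability $1/(k(k-1))$, and the new component then has weight at most $\lambda^{s+2}$ times the product of their weights. The expected weight of the new component is thus at most
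$$\lambda^{s+2}\Big(1+\frac{\Phi^2}{k(k-1)}\Big)\le1601\,\lambda^{s+2}\le\lambda^s\Lambda .$$
So this operation does not increase $\Phi$ in expectation. When no path has a drawn end, both arcs at every drawn user are known.

By the maximal inequality for nonnegative supermartingales, $\Phi$ ever exceeds $20n$ with probability at most $1/10$. Reading $d$ distinct consecutive users creates a component of weight at least $\lambda^d>20n$. ∎

Call a root $w$ *clean* if none of $\sigma(w),\dots,\sigma^{d-1}(w)$ is a root. The walks of clean roots are disjoint, and each accepts $d$ distinct users. A root is unclean with probability at most $dm/(n-d)\le0.011$. Hence, with probability at least $0.97$, more than half the roots are clean.

Given $\sigma$, draw the bits uniformly subject to every clean walk having odd sum, or subject to every clean walk having even sum. In the first case $g'>1/2$ with probability at least $0.97$. In the second case $g'=0$. The outputs of an accurate mechanism in the two cases are therefore at total variation distance more than $1/2$.

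Until a whole clean walk is read, both cases produce the same transcripts as independent bits. If the hypothesis of Lemma 5 held, the distance would be at most $1/10$. So every accurate ledger mechanism has budget at least $n^{-2/d}/(6500\cdot80^2)$. ∎
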